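# Exact convexity thresholds for chance-constrained programs with gamma coefficients

Claude

*Autonomous unpublished manuscript*

This article studies chance constraints whose random part is a non-negative combination of independent gamma variables, and determines exactly when they are convex. For arbitrary shapes and in any dimension, the $(1-\alpha)$-quantile is convex in the weights if and only if it is convex for every pair of variables. For two or more variables of common shape $a$, this holds if and only if $\alpha\le\Pr\{\Gamma_{2a}>2a+1\}$, where $\Gamma_A$ is gamma with shape $A$ and unit scale. For positive semi-definite quadratic forms in a centered normal vector, the threshold is $e^{-2}$. For a common shape, we also find the largest number of directions of negative curvature at every risk level. The proofs rest on a closed-form diagonalization of the Hessian of the quantile. As an application, consider joint chance constraints with independent, identically distributed gamma rows and a strictly feasible point. When the risk per row is at most the threshold, the stationary points of the smooth approximation of Hu, Hong and Zhang accumulate only at global optima.

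**Keywords:** Chance-constrained program, convexity, value-at-risk, gamma distribution

## 1. Introduction

The uncertain coefficients of an optimization model are often positive and skewed. Three typical cases are the following.

1. A plant selects production quantities, and the capacity used per unit of each product is gamma distributed.
2. An insurer selects its shares of independent gamma losses under a limit on its value-at-risk.
3. An engineer bounds a quadratic form in normal errors, which is a weighted sum of chi-square variables.

All three lead to the Joint Chance-Constrained Program (JCCP)

$$
\underset{x\in X}{\text{minimize}}\ \ h(x)\quad\text{subject to}\quad \Pr\Big\{\sum_{j=1}^n\xi_{ij}\varphi_j(x)\le b(x),\ i=1,\dots,m\Big\}\ge1-\alpha. \tag{1}
$$

Here $n\ge2$, $m\ge1$, $0<\alpha<1$, and the $\xi_{ij}$ are independent gamma variables with shapes $a_j>0$ and unit scale. The set $X\subset\Re^d$ is convex and compact. On a neighborhood of $X$, the functions $h$ and $\varphi_j\ge0$ are convex, $b>0$ is concave, and all are continuously differentiable.

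Hong *et al.* (2011) and Hu *et al.* (2013) developed sequential convex methods for JCCPs. These methods seek Karush–Kuhn–Tucker (KKT) points, and global optimality needs further information, such as convexity. Hu *et al.* (2013) name the loss of convexity as one of the three main difficulties of the subject. Yet their method consistently reached the optimal value of a norm optimization problem, which is an instance of Problem (1). We ask at exactly which risk levels such problems are convex, and how convexity fails beyond those levels.

The classical results do not answer this question. Prékopa's theory requires joint quasi-convexity in the decision and the random vector, which products of the two generally lack (Prékopa, 2003). A linear chance constraint is convex for $\alpha\le1/2$ when its coefficients are normal (Kataoka, 1963) or symmetric log-concave (Lagoa *et al.*, 2005). Gamma variables are asymmetric, and they are not log-concave for shapes below one.

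Other work gives sufficient conditions for convexity at small risk levels. Henrion and Strugarek (2008) and Zhang and Lisser (2026) treat separable constraints. Van Ackooij and Malick (2019) and Laguel *et al.* (2021) treat elliptical vectors, with levels that can deteriorate with the dimension. Gach and Hochgerner (2026) study lognormal portfolios far in the tail.

The closest results concern Schur convexity, which is weaker than convexity for symmetric functions. For two gamma variables of shape $a$, Bock *et al.* (1987) showed that the tail probability at $t$ is Schur convex in the weights $\lambda_j$ when $t>(a+\frac12)\sum_j\lambda_j$. Roosta-Khorasani and Székely (2015) extended this to $n$ variables. At $n$ equal weights, their condition requires a risk level that is exponentially small in $n$. We borrow two ideas from these papers and from Székely and Bakirov (2003): differentiating a weight by adding an exponential variable, and using Lagrange conditions to limit the number of distinct weights in an extremal problem.

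Define
$$\tau(A)=\Pr\{\Gamma_A>A+1\},\qquad \rho(A)=\Pr\{\Gamma_A\le A-1\}.$$
For non-negative combinations of $n\ge2$ independent gamma variables, we prove the following.

- The $(1-\alpha)$-quantile is convex in the weights if and only if it is convex for every pair of variables. For a common shape $a$, the exact condition is $\alpha\le\tau(2a)$.
- For a common shape $a$ and $k<n$, this quantile has $k$ directions of negative curvature at some point if and only if $\alpha>\tau((k+1)a)$.
- The $\alpha$-quantile, which governs covering constraints, is concave if and only if $\alpha\le\rho(\min_ja_j)$.

Section 2 collects facts about gamma sums, and Section 3 diagonalizes the Hessian of the quantile. Section 4 derives the thresholds. Section 5 applies them to Problem (1), and Section 6 concludes. The longer proofs are in the Appendix.

## 2. Background

### 2.1. *Quantile formulation*

Let $\gamma_1,\dots,\gamma_n$ be independent gamma variables with unit scale and shapes $\mathbf a=(a_1,\dots,a_n)$. For $\lambda\in\Re^n_+\setminus\{0\}$, we call $Q=\sum_j\lambda_j\gamma_j$ a *gamma sum*. Let $f$ be its density and $G(\lambda,t)=\Pr\{Q>t\}$. Define $q_\alpha(\lambda)$ by $G(\lambda,q_\alpha(\lambda))=\alpha$, and set $q_\alpha(0)=0$.

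The function $q_\alpha$ is continuous, positively homogeneous, and non-decreasing in each weight. Its convexity is therefore the same as subadditivity of value-at-risk on these sums. Because the rows in Problem (1) are independent and identically distributed, its constraint is equivalent to

$$
q_\beta(\varphi(x))\le b(x),\qquad \beta=1-(1-\alpha)^{1/m}. \tag{2}
$$

### 2.2. *Gamma sums*

We may write $Q=\Gamma_A\,\lambda^{\mathrm T}Y$, where $A=\sum_ja_j$ and $Y$ is an independent Dirichlet vector. Since $y\mapsto\Pr\{y\Gamma_A>1\}$ is infinitely differentiable on $\Re$, the function $G$ is smooth in $(\lambda,t)$ for $t>0$, even at zero weights. It and its derivatives are continuous in the shapes. For positive weights, $G$ is also smooth in the shapes, and $f$ is positive and analytic on $(0,\infty)$ and of order $t^{A-1}$ at zero.

Gamma sums are unimodal (Yamazato, 1978; Székely and Bakirov, 2003), and by analyticity the mode $\operatorname{mo}(Q)$ is unique. Under weak convergence of unimodal laws, the modes stay bounded and their limits are modes of the limit law. Hence $\operatorname{mo}(Q)$ is continuous in the shapes and in $\lambda\in\Re_+^n\setminus\{0\}$.

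Fix $t>0$. For $z\ge0$, let $u(z)$ be the density of $Q+z\Gamma_1$ at $t$. Added gamma variables are always independent of $Q$. Thus $u(0)=f(t)$ and
$$u(z)=\int_0^\infty f(t-y)\,z^{-1}e^{-y/z}\,dy,\qquad z>0.$$
Primes on $u$ denote derivatives in $z$. Write $u[y,z]=(u(y)-u(z))/(y-z)$, with $u[z,z]=u'(z)$.

The Laplace transforms in $t$ of $1-G$ and $u(z)$ are $L(s)/s$ and $L(s)/(1+zs)$, where $L(s)=\prod_j(1+\lambda_js)^{-a_j}$. Differentiating these transforms gives, for positive weights,

$$
\frac{\partial G}{\partial\lambda_j}=a_ju(\lambda_j),\qquad \frac{\partial G}{\partial a_j}=\int_0^{\lambda_j}u(y)\,dy,\qquad \frac{\partial G}{\partial t}=-u(0), \tag{3}
$$

$$
\frac{\partial u(z)}{\partial\lambda_j}=a_ju[z,\lambda_j],\qquad \frac{\partial u(z)}{\partial a_j}=\int_0^{\lambda_j}u[z,y]\,dy,\qquad \frac{\partial u(z)}{\partial t}=-u[z,0]. \tag{4}
$$

It also shows that $-u'(z)$ is the derivative at $t$ of the density of $Q+z\Gamma_2$.

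Put $\lambda_0=0$ and call $\lambda_0,\dots,\lambda_n$ the *nodes*. Let $u_j=u(\lambda_j)$, $r_0=-t$, and $r_j=a_j\lambda_j$ for $j\ge1$. Define

$$
R(z)=\sum_{j=0}^n\frac{r_j}{\lambda_j-z},\qquad N(z)=\sum_{j=0}^n\frac{r_ju_j}{\lambda_j-z},\qquad M(z)=\sum_{j=1}^n\frac{a_j\lambda_j^2u_j}{\lambda_j-z}.
$$

The function $G$ is homogeneous of degree zero in $(\lambda,t)$, and $u(z)$ is homogeneous of degree $-1$ in $(\lambda,t,z)$. Euler's identity and Equations (3) and (4) therefore give

$$
\sum_{j=0}^nr_ju_j=0,\qquad M=zN,\qquad N=(R-1)u-zu'. \tag{5}
$$

The following lemma is proved in the Appendix.

**Lemma 1.** *There is a number $z^*\ge0$ such that $u'>0$ on $(0,z^*)$ and $u'<0$ on $(z^*,\infty)$. Moreover, $z^*=0$ if and only if $t\le\operatorname{mo}(Q)$.*

As a first use, take $Q=\Gamma_A$. At $t=A+1$ we have $z^*=1$, so Equation (3) gives $\tau'(A)=\int_0^1(u(z)-u(0))\,dz>0$. At $t=A-1>0$ we have $z^*=0$, which similarly gives $\rho'(A)>0$. Both functions tend to $1/2$ by the central limit theorem, so both are always less than $1/2$. These monotonicity properties are known (Pinelis, 2021).

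## 3. Curvature of the quantile

Gouriéroux *et al.* (2000) expressed the Hessian of a general portfolio quantile through conditional covariances. The signs of its eigenvalues are hard to read from that expression. For gamma sums they can be found exactly.

Let $D=\operatorname{diag}(\sqrt{a_ju_j})_{j=1}^n$, and let $P$ be the orthogonal projection onto the hyperplane $(D\lambda)^\perp$. Let $C$ be the restriction of $P\operatorname{diag}(\lambda)$ to this hyperplane. It is self-adjoint, and its eigenvalues $y_1\ge\dots\ge y_{n-1}$ are continuous in $(\mathbf a,\lambda,t)$ and interlace the weights.

These eigenvalues solve a standard secular equation (Golub, 1973). For positive weights, $M$ increases from $-\infty$ to $+\infty$ between consecutive distinct weights. It has one simple zero in each such gap and no other zeros. The eigenvalues of $C$ are these zeros, together with each distinct weight taken with its multiplicity reduced by one. Appending a zero weight only appends the eigenvalue zero.

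**Theorem 1.** *Let $\lambda\in(0,\infty)^n$, $t=q_\alpha(\lambda)$, and $g=u'/u$. Then*

$$
f(t)\,\nabla^2q_\alpha(\lambda)=D\,P\,g(C)\,P\,D. \tag{6}
$$

*In particular, the Hessian has one negative eigenvalue for each $y_l>z^*$ and one positive eigenvalue for each $y_l<z^*$. Its other eigenvalues are zero.*

The proof is in the Appendix. Theorem 1 reduces the inertia of the Hessian to the position of one number, $z^*$, among the $y_l$. The next proposition shows that lowering the risk level never creates negative curvature.

**Proposition 1.** *Fix positive weights and an index $k$. The function $t\mapsto u'(y_k)$ has a positive derivative at each of its zeros. So does $t\mapsto u'(z)$ for fixed $z>0$.*

**Proof.** If $u'(z)=0$, then $z=z^*$, and Equation (4) gives $\partial_tu'(z)=(u(z)-u_0)/z^2>0$. This proves the second claim. It also proves the first when $y_k$ is a repeated weight.

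Otherwise $y_k$ is a simple zero of $M$. If $u'(y_k)=0$, Equation (5) gives $N(y_k)=0$ and $R(y_k)=1$. Equation (4) gives $\partial_tM=u_0R-N$, so $dy_k/dt=-u_0/M'(y_k)<0$. Since $u''(z^*)\le0$, the total derivative $\partial_tu'(y_k)+u''(y_k)\,dy_k/dt$ is positive. ■

## 4. Exact thresholds

A threshold is the extreme risk level at which curvature of the wrong sign appears. We find it by optimizing over the weights. In each case the Lagrange conditions say that $1/u$ agrees at all nodes with a parabola whose vertex is at $z^*$. We first show that this condition is very restrictive.

### 4.1. *A rigidity lemma*

Let $S=\sum_{j=1}^na_j\lambda_j^2u_j>0$.

**Lemma 2.** *Let the weights be positive. Suppose that $u'(z^*)=0$, and that either $z^*$ is a node or $R(z^*)=1$. Suppose also that, for some real $c$ and $p(z)=c+(z-z^*)^2$, the numbers $p(\lambda_j)u_j$, $j=0,\dots,n$, are all equal. Then their common value is $S$, and*

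$$
pN=S(R-1). \tag{7}
$$

*If $z^*$ is a node, all weights are equal. Otherwise the weights take at most two values.*

**Proof.** Let $c'$ be the common value. Then
$$p(z)u_j=c'+u_j(z-\lambda_j)(z+\lambda_j-2z^*).$$
Multiply by $r_j/(\lambda_j-z)$, sum over $j$, and use $\sum_jr_ju_j=0$. This gives $pN=c'R-S$. By Equation (5),
$$(pu-c')(R-1)-zpu'=c'-S.$$

Let $z\to z^*$. If $R(z^*)=1$, the left-hand side tends to zero. If $z^*$ is a node, then $pu-c'$ has a double zero there while $R$ has a simple pole, so the limit is again zero. Thus $c'=S$, which proves Equation (7).

At a zero $y$ of $M$, Equation (7) gives $R(y)=1$, and then Equation (5) gives $u'(y)=0$. Hence $y=z^*$. Every gap between distinct weights contains a zero of $M$. There is therefore at most one gap, and there is none if $z^*$ is a node. ■

### 4.2. *Lower quantiles*

The first application of Lemma 2 locates the mode of a gamma sum on the probability scale.

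**Proposition 2.** *Every gamma sum satisfies $\rho(\min_ja_j)\le\Pr\{Q\le\operatorname{mo}(Q)\}<1/2$.*

**Proof.** The probability is continuous and scale invariant in $\lambda$, so it attains its minimum and maximum on $\Re_+^n\setminus\{0\}$. Take either extremizer, delete its zero weights, and let $A$ be the remaining total shape. It suffices to show that the extreme value is $\rho(A)$. If the mode is zero, then $A\le1$ and both quantities vanish.

Otherwise let $t=\operatorname{mo}(Q)>0$. Then $z^*=0$ and $u'(0)=-f'(t)=0$. Equation (4) gives
$$\partial f'(t)/\partial\lambda_j=a_j(u_0-u_j)/\lambda_j^2>0.$$
Euler's identity for $f'$ then gives $tf''(t)=-\sum_{j\ge1}a_j(u_0-u_j)/\lambda_j<0$. So the mode is differentiable in $\lambda_j$, with derivative $a_j(u_0-u_j)/(\lambda_j^2|f''(t)|)$.

By Equation (3), stationarity in $\lambda_j$ now reads $(c+\lambda_j^2)u_j=cu_0$, where $c=u_0/|f''(t)|$. This also holds for $j=0$. By Lemma 2 all weights are equal, and the value is $\rho(A)$. ■

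**Theorem 2.** *Let $n\ge2$. The function $q_{1-\alpha}$ is concave on $\Re^n_+$ if and only if $\alpha\le\rho(\min_ja_j)$.*

**Proof.** If the inequality holds, Proposition 2 gives $q_{1-\alpha}(\lambda)\le\operatorname{mo}(Q)$. Then $z^*=0$, and the Hessian is negative semi-definite by Theorem 1. Concavity extends to the closed orthant by continuity.

If the inequality fails, let $a_1$ be the smallest shape. The $\alpha$-quantile of $\gamma_1$ exceeds its mode, so $u'(z_0)>0$ for some $z_0>0$. This persists for the two-term sum with weights $(1,\eta)$ when $\eta>0$ is small. For that sum $y_1\to0$ as $\eta\to0$. Hence $y_1<z^*$ for small $\eta$, and its Hessian has a positive eigenvalue. ■

Thus the covering constraint $\Pr\{\lambda^{\mathrm T}\gamma\ge b\}\ge1-\alpha$ defines a convex set of pairs $(\lambda,b)$ with $\lambda\ge0$ exactly when $\alpha\le\rho(\min_ja_j)$. If some shape is at most one, it is convex at no risk level.

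### 4.3. *Upper quantiles*

We now state the main result. For an index set $J$, write $\mathbf a_J=(a_j)_{j\in J}$.

**Theorem 3.** *Let $1\le k\le n-1$. There is a number $\alpha_k(\mathbf a)\in(0,1/2)$ such that $\nabla^2q_\alpha$ has at least $k$ negative eigenvalues at some point of $(0,\infty)^n$ if and only if $\alpha>\alpha_k(\mathbf a)$. Moreover:*

(a) $\alpha_k(\mathbf a)=\min\{\alpha_k(\mathbf a_J):|J|=k+1\}$.

(b) *If $a_1\le\dots\le a_n$, then $\tau((k+1)a_1)\le\alpha_k(\mathbf a)\le\tau(a_1+\dots+a_{k+1})$.*

To prove the theorem, we use scale invariance to set $z^*=1$. By Proposition 1, the equation $u'(1)=0$ has only one solution $t>0$, namely
$$t^*(\mathbf a,\lambda)=\operatorname{mo}(Q+\Gamma_2).$$
Let the shapes range over a box $\mathcal A=\prod_j[a_j^-,a_j^+]\subset(0,\infty)^n$, which may be a single point. Define
$$T=G(\lambda,t^*),\qquad \mathcal D=\{(\mathbf a,\lambda)\in\mathcal A\times(\Re^n_+\setminus\{0\}):y_k\ge1\text{ at }t=t^*\}.$$
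The following description of the extremal sums is proved in the Appendix.

**Proposition 3.** *The function $T$ attains its minimum $T_{\min}$ on $\mathcal D$, and $T_{\min}<1/2$. Every minimizer has exactly $k+1$ positive weights, and one of the following holds.*

(i) *All these weights equal one.*

(ii) *Exactly one of them is less than one. Its shape is at its lower bound $a_j^-$ and exceeds the sum of the other $k$ shapes.*

**Proof of Theorem 3.** Define
$$\alpha_k(\mathbf a)=\inf\{G(\lambda,t):\lambda\in(0,\infty)^n,\ t>0,\ u'(y_k)\le0\}.$$
By Theorem 1, the Hessian has at least $k$ negative eigenvalues exactly when $u'(y_k)<0$.

Suppose $\alpha>\alpha_k(\mathbf a)$. Then some $(\lambda,t)$ in the set above has $q_\alpha(\lambda)<t$, and Proposition 1 gives $u'(y_k)<0$ at $q_\alpha(\lambda)$. Conversely, if $u'(y_k)<0$ at $q_\alpha(\lambda)$, the inequality persists for slightly larger $t$, so $\alpha_k(\mathbf a)<\alpha$. This proves the stated equivalence.

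The inequality $u'(y_k)<0$ also persists when small positive weights are appended. Hence
$$\alpha_k(\mathbf a)\le\alpha_k(\mathbf a_J)\quad\text{whenever }|J|\ge k+1. \tag{8}$$

Next, $\alpha_k(\mathbf a)\ge T_{\min}$ for every $\mathbf a\in\mathcal A$. Indeed, a point with $y_k\ge z^*>0$ rescales to a point of $\mathcal D$ with the same value of $G$. A point with $z^*=0$ has $G>1/2$ by Lemma 1 and Proposition 2.

For (a), take $\mathcal A=\{\mathbf a\}$ and let $J$ be the support of a minimizer. Then $|J|=k+1$ and $\alpha_k(\mathbf a_J)\le T_{\min}\le\alpha_k(\mathbf a)$. Together with Equation (8), this proves (a).

For the upper bound in (b), give the first $k+1$ variables unit weights. Then $y_k=z^*=1$ at $t=a_1+\dots+a_{k+1}+1$, and Equation (8) applies.

For the lower bound, take $\mathcal A=[a_1,a_n]^n$. Case (ii) would require $a_1>ka_1$, which is impossible. So case (i) holds, and $T_{\min}=\tau(A)$ for some $A\ge(k+1)a_1$. Since $\tau$ is increasing, (b) follows. The bounds in (b) place $\alpha_k(\mathbf a)$ in $(0,1/2)$. ■

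**Corollary 1.** *Let $n\ge2$.*

(a) *The function $q_\alpha$ is convex on $\Re^n_+$ if and only if $\alpha\le\alpha_1(\mathbf a)$. Equivalently, it is convex on every two-dimensional face of $\Re_+^n$.*

(b) *If all shapes equal $a$, then $\alpha_k(\mathbf a)=\tau((k+1)a)$. Convexity and Schur convexity of $q_\alpha$ on $\Re^n_+$ are then both equivalent to $\alpha\le\tau(2a)$.*

(c) *Let $\zeta$ be a non-degenerate centered normal vector in $\Re^n$. The set*
$$\{(B,b):B\succeq0,\ \Pr\{\zeta^{\mathrm T}B\zeta\le b\}\ge1-\alpha\}$$
*is convex if and only if $\alpha\le e^{-2}$.*

**Proof.** Parts (a) and (b) follow from Theorem 3 and continuity, except for the claim about Schur convexity. A symmetric convex function is Schur convex. If $\alpha>\tau(2a)$, Theorem 1 shows that the even function $\eta\mapsto q_\alpha(1+\eta,1-\eta,0,\dots,0)$ has a negative second derivative at zero. This rules out Schur convexity.

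In (c), a linear change of $B$ makes $\zeta$ standard normal. The quantile of $\zeta^{\mathrm T}B\zeta$ is then $2q_\alpha$ evaluated at the eigenvalues of $B$, with $a=1/2$, and $\tau(1)=e^{-2}$. A closed symmetric convex function of the eigenvalues is a convex function of the matrix (Davis, 1957; Lewis, 1996). This proves sufficiency. Restricting to diagonal matrices proves necessity. ■

Table 1 gives some values. For a common shape $a$ and any $\alpha<1/2$, the number of directions of negative curvature is bounded independently of $n$, because $\tau((k+1)a)$ increases to $1/2$. For example, the 85% quantile of a weighted sum of $\chi_1^2$ variables is not convex, but its Hessian never has more than one negative eigenvalue.

**Table 1.** Exact thresholds for a common shape $a$, rounded to three decimals

| Shape $a$ | $\alpha_1$ (convexity) | $\alpha_2$ | $\alpha_3$ | $\rho(a)$ (covering) |
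|---|---|---|---|---|
| $1/2$ | 0.135 | 0.172 | 0.199 | 0 |
| $1$ | 0.199 | 0.238 | 0.265 | 0 |
| $2$ | 0.265 | 0.301 | 0.324 | 0.264 |

## 5. Global optimality of the smooth approximation

We return to Problem (1) and write $c_i(x,\xi)=\sum_j\xi_{ij}\varphi_j(x)-b(x)$. For $\mu>0$, let
$$\Psi_\mu(x,\varepsilon)=\mu\,E\log\Big[1+\sum_{i=1}^me^{(c_i(x,\xi)+\varepsilon)/\mu}\Big].$$
The smooth approximation of Hu *et al.* (2013), with $\varepsilon$ as a decision variable, is

$$
(\mathrm P^o_\mu)\qquad\underset{x\in X,\ \varepsilon\ge0}{\text{minimize}}\ \ h(x)\quad\text{subject to}\quad \bar g_\mu(x,\varepsilon)\le0,
$$

where $\bar g_\mu(x,\varepsilon)=\Psi_\mu(x,\varepsilon)-\Psi_\mu(x,0)-\alpha\varepsilon+\mu\log(m+1)$.

**Theorem 4.** *Let $\beta=1-(1-\alpha)^{1/m}$.*

(a) *If $\beta\le\alpha_1(\mathbf a)$, the feasible set of Problem (1) is convex. Suppose in addition that some point of $X$ satisfies the chance constraint strictly. If $(x_l,\varepsilon_l)$ is a KKT point of $(\mathrm P^o_{\mu_l})$ and $\mu_l\searrow0$, then every cluster point of $\{x_l\}$ is a global optimal solution of Problem (1).*

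(b) *If $\beta>\alpha_1(\mathbf a)$, there is an instance of Problem (1) with $d=2$, affine $h$, $\varphi_j$ and $b$, and a strictly feasible point, which has a local minimizer that is not global.*

The proof is in the Appendix. The theorem concerns exact expectations and does not quantify sampling error.

The norm optimization problem with independent normal entries in Hu *et al.* (2013, Section 5.2) has $a_j=1/2$, $\varphi_j(x)=2x_j^2$, $b=100$, $m=10$, and $\alpha=0.1$. Its feasible set is bounded, so $X$ may be taken compact, and $x=0$ is strictly feasible. Theorem 4(a) applies to it for every $\alpha\le1-(1-e^{-2})^{10}\approx0.766$. As $\mu\searrow0$, all cluster points of its smoothed KKT points are therefore global optima, in agreement with the reported experiments.

## 6. Conclusions

For non-negative combinations of independent gamma variables, the first failure of convexity already occurs with two variables. More generally, the first appearance of $k$ negative directions already occurs with $k+1$ variables. For a common shape, this gives every threshold in closed form.

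When the two smallest shapes differ, Theorem 3 reduces the convexity threshold to two-variable problems and brackets it, but gives no closed form. We have not treated weights of mixed sign, joint constraints with different rows, or the non-centered normal constraints of Lubin *et al.* (2016).

## Appendix

### A1: Proof of Lemma 1

Suppose $u'(z_0)=0$ with $z_0>0$, and let $\psi(y)=f(t-y)-u(z_0)$. Then
$$z\,(u(z)-u(z_0))=\int_0^\infty\psi(y)e^{-y/z}\,dy.$$
This function and its derivative vanish at $z_0$. Hence $\psi(y)e^{-y/z_0}$ integrates to zero against every affine function of $y$.

We have $\psi<0$ on $(t,\infty)$. By unimodality, $\{y>0:\psi(y)>0\}$ is therefore a bounded interval of positive length. For $z\ne z_0$, the function $\chi(y)=e^{y/z_0-y/z}$ is strictly convex. Let $\bar\chi$ be the affine function that agrees with $\chi$ at the endpoints of that interval. Then $\psi\,(\chi-\bar\chi)\le0$, with strict inequality for $y>t$. Integrating against $e^{-y/z_0}$ gives $u(z)<u(z_0)$.

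So any positive critical point is the strict global maximizer of $u$ on $(0,\infty)$. If there is none, then $u'<0$ throughout, since $0<u(z)\le1/z$. This proves the first claim.

If $t\le\operatorname{mo}(Q)$, then $u(z)=Ef(t-z\Gamma_1)$ is non-increasing, so $z^*=0$. If $t>\operatorname{mo}(Q)$, analyticity gives $f(t-y)-f(t)\ge\kappa y^i$ on some interval $[0,\eta]$, for some $\kappa>0$ and integer $i$. The range $y>\eta$ contributes only $O(z^{-1}e^{-\eta/z})$ to $u(z)-u(0)$. Hence $u(z)>u(0)$ for small $z$, and $z^*>0$. ■

### A2: Proof of Theorem 1

Both sides of Equation (6) are continuous, so we may assume that the weights are distinct. The proof identifies the Hessian of $G$ with a rescaled matrix of divided differences of a rational function. Such matrices are the Loewner matrices of rational interpolation (Antoulas and Anderson, 1986).

Set $a_0=1$, $\partial_0=-\partial/\partial t$, and $\partial_j=\partial/\partial\lambda_j$. Let $K_{ij}=\partial_i\partial_jG/(a_ia_j)$ for $0\le i,j\le n$. Equations (3) and (4), and Euler's identity for $\partial_iG$, give

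$$
K_{ij}=u[\lambda_i,\lambda_j]\quad(i\ne j),\qquad\sum_{j=0}^nK_{ij}r_j=-u_i. \tag{A1}
$$

Since every $r_i$ is non-zero, these relations determine $K$.

Consider the rational function $V=(1-R)/N$. It is regular at each node, with $V(\lambda_j)=-1/u_j$. The identity $R+NV=1$ can thus be written as
$$\sum_{j=0}^nr_ju_jV[z,\lambda_j]=-1.$$
It follows that the matrix with entries $u_iu_jV[\lambda_i,\lambda_j]$ satisfies both relations in (A1). This matrix is therefore $K$.

The function $V=z(1-R)/M$ grows quadratically at infinity. Its only possible finite poles are the simple zeros $y_l$ of $M$, where Equation (5) gives $R(y_l)-1=y_lg(y_l)$. Hence
$$V(z)=V_2(z)+\sum_{l=1}^{n-1}\frac{y_l^2\,g(y_l)}{M'(y_l)}\,\frac1{y_l-z},$$
where $V_2$ is a quadratic polynomial.

Take $v\in\Re^n$, and set $w_0=-\nabla q_\alpha^{\mathrm T}v$ and $w_j=a_jv_j$. Differentiating $G(\lambda,q_\alpha(\lambda))=\alpha$ once and twice along $v$ gives
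$$\sum_{j=0}^nu_jw_j=0,\qquad f(t)\,v^{\mathrm T}\nabla^2q_\alpha\,v=w^{\mathrm T}Kw.$$
The divided difference $V_2[\lambda_i,\lambda_j]$ is affine in $\lambda_i+\lambda_j$, so by the first equation it contributes nothing to $w^{\mathrm T}Kw$. Using the first equation again,

$$
w^{\mathrm T}Kw=\sum_l\frac{g(y_l)}{M'(y_l)}\Big(\sum_{j=0}^n\frac{y_lu_jw_j}{\lambda_j-y_l}\Big)^2=\sum_l\frac{g(y_l)}{M'(y_l)}\Big(\sum_{j=1}^n\frac{a_ju_j\lambda_jv_j}{\lambda_j-y_l}\Big)^2.
$$

The vector $e_l=(\operatorname{diag}(\lambda)-y_lI)^{-1}D\lambda$ is orthogonal to $D\lambda$, satisfies $Ce_l=y_le_l$, and has squared norm $M'(y_l)$. The last expression is therefore $\sum_lg(y_l)(e_l^{\mathrm T}Dv)^2/\|e_l\|^2$. This proves Equation (6). The claim about signs follows from Lemma 1 and Sylvester's law of inertia. ■

### A3: Proof of Proposition 3

*Step 1: Existence.* The function $T$ is continuous. The set $\mathcal D$ is closed, because $y_k$ is continuous and $\max_j\lambda_j\ge1$ on $\mathcal D$. Unit weights belong to $\mathcal D$ and give $T=\tau(\sum_ja_j)<1/2$.

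Suppose that $\max_j\lambda_j\to\infty$ along a sequence in $\mathcal D$. Divide $Q$ and $Q+\Gamma_2$ by this maximum. Along a subsequence, both converge weakly to the same gamma sum $Q_\infty$. By continuity of the mode and Proposition 2,
$$T\to\Pr\{Q_\infty>\operatorname{mo}(Q_\infty)\}>1/2.$$
So minimizing sequences are bounded, and a minimizer exists. Fix one and delete its zero weights.

We must have $y_k=1$. Otherwise $u'(1/2)>0>u'(y_k)$, and these inequalities persist when $t$ is increased slightly. Rescaling by the new value of $z^*$ would give a point of $\mathcal D$ with a smaller value of $T$.

*Step 2: Derivatives.* Write $\bar u=u(1)>u_0$. For $z\ne1$, set
$$\theta(z)=\frac{\bar u-u(z)}{(\bar u-u_0)(1-z)^2}.$$
Differentiating the equation $u'(1)=0$ with the help of Equation (4) gives
$$\frac{\partial t^*}{\partial\lambda_j}=a_j\theta(\lambda_j)\quad(\lambda_j\ne1),\qquad\frac{\partial t^*}{\partial a_j}=\int_0^{\lambda_j}\theta(z)\,dz\quad(\lambda_j<1).$$
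When no weight equals one, define
$$W=1-R(1)=1-t^*+\sum_{j\ge1}\frac{a_j\lambda_j}{1-\lambda_j}.$$
For a constant $\nu$, let $\mathcal L=T-\nu W$, read as $T$ when $\nu=0$. Also let
$$\ell(z)=u(z)-u_0\theta(z)-\nu\big[(1-z)^{-2}-\theta(z)\big].$$
By Equation (3),

$$
\frac{\partial\mathcal L}{\partial\lambda_j}=a_j\ell(\lambda_j)\quad(\lambda_j\ne1),\qquad\frac{\partial\mathcal L}{\partial a_j}=\int_0^{\lambda_j}\ell(z)\,dz\quad(\lambda_j<1). \tag{A2}
$$

Put $c=(u_0-\nu)/(\bar u-u_0)$ and $p(z)=c+(z-1)^2$. Direct substitution gives

$$
(1-z)^2\ell(z)=p(z)u(z)-(\nu+c\bar u),\qquad\ell(0)=0. \tag{A3}
$$

*Step 3: Some weight equals one.* In this case the number of eigenvalues of $C$ above one equals the number of weights above one. The multiplicity of the eigenvalue one is the number of unit weights minus one. Small changes in the other weights therefore preserve $y_k=1$, so $\partial T/\partial\lambda_j=0$ whenever $\lambda_j\ne1$.

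Take $\nu=0$. Equations (A2) and (A3) give $p(\lambda_j)u_j=c\bar u$ at every node other than one, and this identity is trivial at one. By Lemma 2, all weights equal one. There are at least $k+1$ of them, since $y_k>0$. There are exactly $k+1$, since $\tau$ is strictly increasing. This is case (i).

*Step 4: No weight equals one.* Now $y_k=1$ is a simple eigenvalue. Exactly $k$ weights exceed one, and at least one weight is less than one. At $t=t^*$, Equation (5) gives $M(1)=-\bar uW$. Thus $W=0$ at the minimizer, and all nearby admissible points with $W=0$ belong to $\mathcal D$. For $\lambda_j<1$,
$$\frac{\partial W}{\partial\lambda_j}=\frac{a_j(u_j-u_0)}{(\bar u-u_0)(1-\lambda_j)^2}>0.$$
The constraint $W=0$ is therefore regular, and the first- and second-order Lagrange conditions hold with some multiplier $\nu$.

By Equations (A2) and (A3), $pu$ has the same value at all nodes. By Lemma 2, that value is $S$, and the weights take just two values, $\lambda_+=1+\delta_+$ and $\lambda_-=1-\delta_-$, with $\delta_\pm>0$. Let $A_\pm$ be the total shapes at these two weights.

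The function $M$ has poles at $\lambda_\pm$, vanishes at one, and behaves like $-S/z$ at infinity. Hence

$$
M(z)=\frac{S(z-1)}{(\lambda_+-z)(z-\lambda_-)}. \tag{A4}
$$

Let $\Pi(z)=z^2(\lambda_+-z)(z-\lambda_-)$. Equations (5), (7), (A3), and (A4) yield

$$
\Pi u'=(z-1)(pu-S),\qquad\ell(z)=\frac{\Pi(z)u'(z)}{(z-1)^3}. \tag{A5}
$$

Because $u'>0$ on $(0,1)$, we conclude that $\ell>0$ on $(0,\lambda_-)$ and $\ell'(\lambda_-)<0$.

*Step 5: Only one weight is less than one.* Suppose $\lambda_i=\lambda_j=\lambda_-$ with $i\ne j$. Consider the direction with components $1/a_i$ and $-1/a_j$ in these two weights. It is tangent to $\{W=0\}$.

Along the line in this direction, the derivative of $\mathcal L$ is $\ell(\lambda_i)-\ell(\lambda_j)$. Differentiate once more at the minimizer. The terms due to the change in the function $\ell$ cancel, and what remains is $(1/a_i+1/a_j)\ell'(\lambda_-)<0$. This contradicts the second-order condition.

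So a single variable, say the $j$th, has weight $\lambda_-$. By Equation (A2), $\partial\mathcal L/\partial a_j>0$. The first-order condition then forces $a_j=a_j^-$.

*Step 6: Its shape exceeds $A_+$.* We first show that $\delta_+<\delta_-$. Define
$$\sigma_\pm(x)=\int_0^x\frac{v\,dv}{\Pi(1\pm v)},\qquad0\le x<\delta_\pm.$$
Each is an increasing bijection onto $[0,\infty)$. Let $x_\pm(\sigma)$ be the inverses, and let $U_\pm(\sigma)=u(1\pm x_\pm(\sigma))$. The functions $U_\pm$ are positive and bounded. By Equation (A5),
$$U_\pm'=(c+x_\pm^2)U_\pm-S,\qquad U_\pm(0)=\bar u.$$

Suppose $\delta_+\ge\delta_-$. For $0<v<\delta_-$,
$$\Pi(1+v)=(1+v)^2(\delta_+-v)(\delta_-+v)>(1-v)^2(\delta_++v)(\delta_--v)=\Pi(1-v).$$
Hence $x_+(\sigma)>x_-(\sigma)$ for all $\sigma>0$. The difference $\Delta=U_+-U_-$ satisfies
$$\Delta'=(c+x_+^2)\Delta+(x_+^2-x_-^2)U_-,\qquad\Delta(0)=0,$$
so $\Delta>0$ for $\sigma>0$. As $\sigma\to\infty$, we have $c+x_+^2\to p(\lambda_+)=S/u(\lambda_+)>0$. Thus $\Delta$ grows without bound, a contradiction.

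Finally, take residues in Equation (A4) and use $u(\lambda_\pm)=S/p(\lambda_\pm)$. This gives
$$A_\pm=\frac{\delta_\pm(c+\delta_\pm^2)}{\lambda_\pm^2(\delta_++\delta_-)}.$$
Since $\delta_+<\delta_-$, $c+\delta_+^2>0$, and $\lambda_+>\lambda_-$, we obtain $A_+<A_-$. This is case (ii). ■

### A4: Proof of Theorem 4

(a) By Corollary 1, $q_\beta$ is convex. It is also non-decreasing, so $H(x)=q_\beta(\varphi(x))-b(x)$ is convex. By Equation (2), the feasible set is closed and convex.

Pass to a subsequence with $x_l\to\bar x$, and let $\nu_l\ge0$ be the KKT multipliers. Each $x_l$ is feasible for Problem (1), because the approximation is conservative (Hu *et al.*, 2013, Theorem 3(a)). If $\nu_l=0$ infinitely often, then $\bar x$ is feasible and minimizes $h$ over $X$. We may therefore assume that $\nu_l>0$.

Let $Z$ be independent of $\xi$, with distribution function $(1+\sum_ie^{-z_i})^{-1}$ on $\Re^m$. Define
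$$\pi(x,w)=\Pr\{\max_i(c_i(x,\xi)+w_i)>0\},\qquad\pi_\mu(x,v)=E\,\pi(x,v\mathbf 1+\mu Z).$$
Then $\partial_\varepsilon\Psi_\mu=\pi_\mu$, and so

$$
\bar g_\mu(x,\varepsilon)=\int_0^\varepsilon(\pi_\mu(x,v)-\alpha)\,dv+\mu\log(m+1). \tag{A6}
$$

Choose $\eta>0$ with $2\eta<\min_Xb$. By Section 2.2, $\pi$ is continuously differentiable near $X\times[-2\eta,2\eta]^m$. Also, $\Pr\{\|\mu Z\|_\infty>\eta\}\le2me^{-\eta/\mu}$. Hence $\pi_\mu(x,v)\to\pi(x,v\mathbf 1)$ uniformly on $X\times[0,\eta]$.

Feasibility and Equation (A6) give $\alpha\varepsilon_l\ge\mu_l\log(m+1)>0$. The KKT conditions then give
$$\pi_{\mu_l}(x_l,\varepsilon_l)=\alpha,\qquad\int_0^{\varepsilon_l}(\alpha-\pi_{\mu_l}(x_l,v))\,dv=\mu_l\log(m+1),$$
and the integrand is non-negative. If $\varepsilon_l$ did not tend to zero, then $\pi(\bar x,v\mathbf 1)$ would equal $\alpha$ for all small $v\ge0$. This is impossible, since for small $v$ this function is strictly increasing if $\varphi(\bar x)\ne0$ and is zero otherwise. Thus $\varepsilon_l\to0$ and $\pi(\bar x,0)=\alpha$.

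We next claim that

$$
\varepsilon_l^{-1}\nabla_x\bar g_{\mu_l}(x_l,\varepsilon_l)\to\nabla_x\pi(\bar x,0). \tag{A7}
$$

Split the expectation over $Z$ in Equation (A6). The part with $\|\mu_lZ\|_\infty\le\eta$ gives the stated limit by bounded convergence. For the other part, write $c^w=\max_i(c_i+w_i)$ and note that
$$\int_0^\varepsilon\pi(x,w+v\mathbf 1)\,dv=E\big[(c^w+\varepsilon)^+-(c^w)^+\big].$$
This is Lipschitz in $x$ near $X$, uniformly in $w$ and $\varepsilon$. Its contribution to (A7) is thus $O(e^{-\eta/\mu_l}/\varepsilon_l)$, which tends to zero because $\varepsilon_l\ge\mu_l\log(m+1)/\alpha$. This proves the claim.

At $\bar x$ we have $H(\bar x)=0$, and $\nabla_x\pi(\bar x,0)$ is a positive multiple of $\nabla H(\bar x)$. Divide the stationarity condition in $x$ by $1+\nu_l\varepsilon_l$ and pass to a subsequence. We obtain
$$0\in\kappa_0\nabla h(\bar x)+\kappa_1\nabla H(\bar x)+N_X(\bar x),$$
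where $N_X$ is the normal cone and $\kappa_0,\kappa_1\ge0$ are not both zero. If $\kappa_0=0$, then $\bar x$ minimizes $H$ over $X$, which contradicts strict feasibility. So $\bar x$ is a KKT point of a convex program, and it is globally optimal.

(b) By Theorem 3, there are $\lambda>0$, $v\in\Re^n$, and $\eta>0$ such that, for $|x_1|\le\eta$, the vector $\lambda+x_1v$ is positive and $\psi(x_1)=q_\beta(\lambda+x_1v)$ is strictly concave. Take
$$X=[-\eta,\eta]\times[\tfrac12\min\psi,\,2\max\psi],\quad\varphi(x)=\lambda+x_1v,\quad b(x)=x_2,\quad h(x)=x_2-\kappa x_1.$$
The constraint is $x_2\ge\psi(x_1)$, and it has strictly feasible points. Choose $\kappa\in(\psi'(\eta),\psi'(-\eta))$ different from the slope of the chord of $\psi$. Then the two points $(\pm\eta,\psi(\pm\eta))$ are local minimizers with different objective values. ■
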